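# Routing Multi-Destination Traffic on Long Roads via Variable Speed Limits Alone

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study which traffic assignments can be enforced by variable speed limits when drivers have different destinations and choose their own routes. A speed limit applies equally to all vehicles on a link and may be zero. The drivers are arbitrary, except that they do not overload a congested link when this can be avoided. We assume that the network is initially empty, that each origin has a constant inflow bound for one destination, and that every destination is reachable from every node. For a multi-commodity flow, we define a convex, piecewise linear load at each node. Our main result shows that, on sufficiently long roads, speed limits realize every acyclic flow with loads below one. No link fails, every commodity is fully transferred, and the flows and the normalized average delay approach their target values. The threshold of one is exact for acyclic flows that pass no exit of another destination. Consequently, if all roads have equal capacity and each junction is a merge or a diverge, speed limits transfer every strictly feasible demand with asymptotically system-optimal delay. If node degrees are at most $\Delta\ge3$, they transfer every fraction below $1/(\Delta-1)$ of a feasible demand, and this constant is tight. Time-invariant limits that depend only on a link's own density guarantee no positive fraction.

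## I. INTRODUCTION

The operator of a road network can slow the traffic down, but can rarely tell it where to go. Routes are chosen by drivers who react to the congestion that they see, and their choices can overload distant links and start a cascade of failures. Dynamical flow networks are a standard model for these effects. They have been used to quantify the resilience of local routing [3] and to design distributed routing and flow control with maximal throughput [4].

Yazıcıoğlu, Roozbehani, and Dahleh [1], [2] showed that speed limits can make up for the missing authority over routes. If the drivers are congestion aware and the network is initially uncongested, then suitable limits transfer every feasible inflow. Their model has a single commodity, so any particle may end at any destination. They also posed the problem of optimizing the average delay under limited knowledge of the routing behavior [1, Sec. VI].

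The case of several destinations is different in kind. Each particle must now take the right turn, whereas a speed limit acts on all particles alike. Multi-commodity dynamics are known to be more fragile than single-commodity ones [6]. The exact convex formulation of optimal traffic control in [5] has recently been extended to several commodities by Sipione, Como, and Nilsson [7], [8]. Their controllers use a separate speed limit for each commodity, and the controller in [8] also prescribes the routes.

In this paper, we show what is possible with neither of these instruments. We keep the link dynamics of [1] and model each road as a chain of links whose number is proportional to a parameter $N$. The network starts empty, each origin has a constant inflow and one destination, and all destinations are reachable from everywhere. Let $x_a^i$ be a target flow of commodity $i$ on road $a$, and let $c_a$ be the capacity of $a$. The decisive quantity is the load

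$$L_v(x)=\sum_{i}\ \max_{a\text{ incident to }v}\frac{x_a^i}{c_a}.\tag{1}$$

If $x$ is acyclic and all loads are below one, then speed limits enforce $x$ up to an error $O(N^{-1/4})$ against all congestion-aware drivers, with no loss of throughput. If some load exceeds one, and $x$ is acyclic and passes no foreign exit, then the proportional routing rule of [1] defeats all speed limits for all $N$. As a corollary, we solve the delay problem of [1] asymptotically in $N$ for strictly feasible inflows in three settings. One of them is single-commodity traffic on any network of our model.

Our controller forms platoons by destination, and each junction serves them in turn. Within a turn, we use the capacity allocation of [1]. Serving traffic in phases is familiar from signal control (e.g., [11]), and periodic schedules that follow a fluid solution appear in packet routing [10]. We track platoons by cumulative counts, as in [9]. Our impossibility proofs use a form of the $l_1$-contraction principle (see [4]). The difficulties specific to our setting are that platoons diffuse into each other, that a road can be closed only by congesting it with actual particles, and that every misrouted particle must still be handled with finite storage.

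The paper is organized as follows. Section II fixes the notation, and Section III describes the model. Section IV gives an example and constructs the speed limits. Section V contains the main results, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

Commodities are indexed by $1,\dots,k$, cyclically, so that $k+1$ means $1$. A superscript denotes a commodity. For densities and flows, omitting the superscript denotes the sum over commodities. Relations between rates hold for almost every time. Constants in $O(\cdot)$ may depend on the network and the target flow, but not on $N$, the time, or the drivers.

### B. Graph basics

Let $\mathcal G=(\mathcal V,\mathcal A)$ be a finite directed multi-graph without self-loops. Its edges are called roads. The sets of roads entering and leaving a node $v$ are $\mathcal A_v^-$ and $\mathcal A_v^+$, and their union is $\mathcal A_v$. The degree of $v$ is $|\mathcal A_v|$. We write $\mathbf 1_\pi$ for the indicator vector of a road or a path $\pi$.

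## III. SYSTEM MODEL

**Definition** (*Road Network*): A road network is a graph $\mathcal G$ whose nodes are divided into origins, exits, and junctions, as follows.

- An origin $o$ has no incoming road and one outgoing road. It has an inflow $\lambda_o>0$ of a single commodity $i(o)$.
- An exit has one incoming and one outgoing road, of equal capacity. The exits are partitioned into nonempty sets $\mathcal D_1,\dots,\mathcal D_k$, where $k\ge2$.
- Every node is reachable from an origin, and every set $\mathcal D_i$ is reachable from every node.

Commodity $i$ leaves the network at any exit in $\mathcal D_i$, and the other commodities drive past. A commodity need not have an origin, so single-commodity traffic is included.

Road $a$ is a chain of $N\ell_a$ identical links, where $\ell_a$ and $N$ are positive integers. Each of these links has a jam density $\bar\rho_a$, a maximum speed $\bar s_a(\rho)$, and a flow function $f_a(\rho)=\rho\bar s_a(\rho)$.

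**Assumption 1** Each $\bar s_a$ is continuous and nonincreasing, with $\bar s_a(\bar\rho_a)=0$. Each $f_a$ is Lipschitz. For some $\rho_a^c\in(0,\bar\rho_a)$, it is concave and strictly increasing on $[0,\rho_a^c]$, and strictly decreasing on $[\rho_a^c,\bar\rho_a]$.

The capacity is $c_a=f_a(\rho_a^c)$. For $z\in[0,c_a]$, let $\check\rho_a(z)\le\hat\rho_a(z)$ be the solutions of $f_a(\rho)=z$. The function $\check\rho_a$ is continuous, increasing, and convex.

A link $e$ of road $a$ has densities $\rho_e^i$, inflows $y_e^i$, outflows $z_e^i$, and a single speed limit $u_e\ge0$. Its dynamics are

$$\dot\rho_e^i=y_e^i-z_e^i,\qquad z_e^i=s_e\rho_e^i,\qquad s_e=\min(\bar s_a(\rho_e),u_e).\tag{2}$$

The outflow of a link enters the next link, except that commodity $i$ is removed at $\mathcal D_i$. We call the first link of a road that leaves a junction a *gate*. At a junction $v$, the drivers divide the arriving flow $\mu_v^i$ of each commodity among the gates of $v$.

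As in [1], a link that reaches its jam density fails and receives no further flow. A link whose successors have all failed has $s_e=0$.

A *trajectory* is an absolutely continuous solution with $\rho(0)=\mathbf 0$ and with measurable speed limits and routing decisions. A *mean flow* of a trajectory is a limit point, as $T\to\infty$, of the vector of averages $T^{-1}\int_0^Tz_e^i\,dt$. Since storage is finite, all links of a road give the same value.

**Definition** (*Transferring Trajectory*): A trajectory is transferring if the long-term average rate at which each commodity leaves the network equals its total external inflow.

Following Little's law, we define the *average delay* of a transferring trajectory as

$$\frac1{|\lambda|}\limsup_{T\to\infty}\frac1T\int_0^T\sum_e\rho_e\,dt,\qquad|\lambda|=\sum_o\lambda_o.$$

## IV. MOTIVATION

Let $\mathcal X(\lambda)$ be the set of nonnegative vectors $x=(x_a^i)$ with the following properties:

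- The road leaving an origin $o$ carries $\lambda_o$ of commodity $i(o)$ and nothing else.
- Each $x^i$ is conserved at the junctions and at the exits outside $\mathcal D_i$, and vanishes on the roads leaving $\mathcal D_i$.
- $x_a\le c_a$ for every road.

The inflow is *feasible* if $\mathcal X(\lambda)\ne\emptyset$, and *strictly feasible* if some $x\in\mathcal X(\lambda)$ has $x_a<c_a$ for all $a$. A flow is *acyclic* if the support of each $x^i$ is acyclic. Canceling cycles makes any flow acyclic without increasing any entry. A flow is *direct* if it vanishes on all roads leaving exits, so that nobody passes the exit of another commodity.

Define

$$J(x)=\sum_a\ell_a\check\rho_a(x_a),\qquad J^*=\min_{x\in\mathcal X(\lambda)}J(x).$$

Every mean flow $\bar x$ of a transferring trajectory lies in $\mathcal X(\lambda)$. Since $\rho_e\ge\check\rho_a(z_e)$, Jensen's inequality gives

$$\text{average delay}\ \ge\ NJ(\bar x)/|\lambda|\ \ge\ NJ^*/|\lambda|.\tag{3}$$

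These bounds apply even to an operator who dictates all routes. We compare them with what speed limits achieve against the following drivers.

**Definition** (*Congestion Awareness*): For a link $e$ of road $a$, let $\phi_e=c_a$ if $\rho_e\le\rho_a^c$, and $\phi_e=f_a(\rho_e)$ otherwise. A trajectory is congestion aware if, for every junction $v$ and every gate $e$ of $v$,

$$\mu_v\le\sum_{e'\text{ gate of }v}\phi_{e'}\ \text{ and }\ \rho_e\ge\rho_a^c\quad\Longrightarrow\quad y_e\le\phi_e.\tag{4}$$

This is condition (10) of [1] at the congestion threshold. It restricts only the total flows. In particular, the drivers may know the controller and choose adversarially which commodity goes where. One example is the *proportional routing* of [1], applied to each commodity:

$$y_e^i=\mu_v^i\,\phi_e\Big/\sum_{e'\text{ gate of }v}\phi_{e'}.\tag{5}$$

### A. Motivating Example

Fix $k\ge2$ and $\delta\in(0,1)$. Consider the following network, in which $o_i$ is the origin of commodity $i$, $\mathcal D_j=\{d_j\}$, and all roads have the same length.

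| Roads | Capacity |
|---|---|
| $o_i\to v$ | $1$ |
| $v\to w$ | $k$ |
| $w\to w_i$ | $1$ |
| $w_i\to v_j$ | $1$ if $i=j$, otherwise $\delta$ |
| $v_j\to v_j'\to d_j\to v_j''$ | $1$ |
| $v_j''\to v_{j+1}'$ | $\delta$ |

The maximum degree is $k+1$, and a unit inflow at every origin is feasible. Every branch at $w$ offers an equally short route to $d_j$, but only one of these routes is wide.

Call a policy *static* if each $u_e$ is a fixed function of $\rho_e$ under which the outflow is continuous in $\rho_e$. Both policies (13) and (15) of [1] are static.

**Proposition 4.1** *Let every origin in this network have inflow $\nu$. If some trajectory is transferring under (5), for any $N$ and any speed limits, then $\nu\le1/k+k\delta$. If the speed limits are static, then $\nu\le2k\delta$.*

*Proof:* By (2),

$$\frac{d}{dt}\max_i\rho_e^i\le\max_iy_e^i-\max_iz_e^i.$$

Summing along the road $v\to w$ gives $\int_0^T\max_i\mu_w^i\le\int_0^T\max_i\mu_v^i$. Under (5), all commodities split in the same proportions. Thus the sum over $j$ of the flow of commodity $j$ into $w\to w_j$ is at most $\max_i\mu_w^i$. Any other flow that reaches $d_j$ comes through one of $k$ roads of capacity $\delta$. Hence

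$$k\nu\le\liminf_{T\to\infty}\frac1T\int_0^T\max_i\mu_v^i\,dt+k^2\delta.\tag{6}$$

The first claim follows from $\mu_v^i\le1$.

Now let the limits be static. Since the trajectory is transferring, no link of $o_i\to v$ fails or is blocked. Such a link obeys $\dot\rho=y(t)-g(\rho)$ with $g$ continuous. Suppose that $y(t)\to\nu$. Near a density at which $g\ne\nu$, the derivative eventually has a fixed sign and is bounded away from zero. That density therefore cannot be a limit point of $\rho(t)$, and so $g(\rho(t))\to\nu$. Induction along the road gives $\mu_v^i\to\nu$ for every $i$. Then (6) yields $(k-1)\nu\le k^2\delta$. ∎

Thus static limits guarantee no positive fraction of a feasible inflow, even with two destinations. Streams that have been mixed cannot be separated again. The remedy is to release them at different times.

### B. Platoon Control via Speed Limits

Fix an acyclic $x\in\mathcal X(\lambda)$ whose loads (1) are all below one. Set

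$$\gamma=\min_v\frac{1-L_v(x)}{2k},\qquad\theta_v^i=\max_{a\in\mathcal A_v}\frac{x_a^i}{c_a}+\frac{1-L_v(x)}k-\gamma.$$

Then $\theta_v^i\ge\gamma$, and

$$\sum_i(\theta_v^i+\gamma)=1,\qquad x_a^i/\theta_v^i\le(1-\gamma)c_a\quad\forall a\in\mathcal A_v.\tag{7}$$

Let $\sigma=N^{-1/4}$ and $P=N^{3/4}$, so that $\sigma P=\sqrt N$. The construction involves a constant $K>0$, which is chosen in the proof of Theorem 5.4. We take $N$ sufficiently large for the given $K$.

*1) Allocation.* For each $i$, choose an acyclic set of roads $\mathcal H_i$ that contains the support of $x^i$, has no road leaving $\mathcal D_i$, and contains a path $\pi_i(v)$ from every node $v$ to $\mathcal D_i$. Such a set exists. Every node of the support already reaches $\mathcal D_i$ within the support, and the remaining nodes can be attached to these nodes and to $\mathcal D_i$ by a shortest-path forest. Define

$$X^i=x^i+\sigma\sum_{b\text{ leaving a junction}}\big(\mathbf 1_b+\mathbf 1_{\pi_i(\text{head of }b)}\big)+K\sigma\sum_{d\in\mathcal D_{i-1}}\mathbf 1_{\pi_i(d)}.$$

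The second term keeps every gate slightly open. The third reserves room for misrouted particles to travel from $\mathcal D_{i-1}$ to $\mathcal D_i$. We have $X=x+O(\sigma)$, and $X_a^i\le\sigma$ for $a\notin\mathcal H_i$. At a junction $v$, we have $X_b^i\ge\sigma$ for all $b\in\mathcal A_v^+$, and

$$\sum_{b\in\mathcal A_v^+}(X_b^i-\sigma)=\sum_{a\in\mathcal A_v^-}X_a^i.\tag{8}$$

At an exit in $\mathcal D_m$ with incoming road $a$ and outgoing road $b$,

$$X_b^m=0,\qquad X_b^{m+1}=X_a^{m+1}+K\sigma,\qquad X_b^i=X_a^i\ \text{ for all other }i.\tag{9}$$

*2) Output schedules.* Time is divided into periods of length $P$. Each junction or exit $v$ divides every period into consecutive half-open windows $1,\dots,k$. An $i$-window consists of a *green phase* of length $\theta_v^iP$, followed by a *pause* of length $\gamma P$. A road $a$ entering $v$ has the output schedule $\beta_a=X_a^i/\theta_v^i$ in this green phase, and $\beta_a=0$ in the pause.

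*3) Input schedules.* The *body* of a road consists of all its links except the gate, if it has one. The body of road $b$ has an input schedule $\alpha_b$, which depends on the tail $v$ of $b$.

- If $v$ is an origin, then $\alpha_b=\lambda_v$. Each period is a *slot* for commodity $i(v)$.
- If $v$ is a junction, each $i$-window is a slot for commodity $i$. In the green phase, let
$$\alpha_b=q_b^i:=(X_b^i-\gamma\sigma)/\theta_v^i,$$
and give the gate the speed limit $q_b^i/\hat\rho_b(q_b^i)$, as in (13) of [1]. In the pause, let $\alpha_b=\sigma$, and give the gate the speed limit $\sigma/\bar\rho_b$.
- If $v\in\mathcal D_m$ has incoming road $a$, let $\alpha_b=\beta_a$ outside the $m$-windows. In the green phase of an $m$-window, let $\alpha_b$ be the minimum of $\beta_a$ and the measured flow into $b$. If its integral over this phase reaches $K\sigma P$, set it to zero for the rest of the phase. In the following pause, let $\alpha_b$ be the constant that brings the integral over the window to $K\sigma P$. Each $m$-window and the next $(m+1)$-window together form a slot for commodity $m+1$. Every other $i$-window is a slot for commodity $i$.

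At a junction, (8) and $\theta_v^i\le1-\gamma$ imply

$$q_b^i\ge\sigma,\qquad\sum_{a\in\mathcal A_v^-}X_a^i/\theta_v^i\le\sum_{b\in\mathcal A_v^+}q_b^i-\sigma.\tag{10}$$

By these definitions and (9), $\alpha_b$ has integral $X_b^iP$ over each complete slot for $i$.

*4) Speed limits on a body.* Consider a body with links $1,\dots,n$, and omit the road index. Let $c'=(1-\gamma/2)c$. By (7), both $\alpha$ and $\beta$ lie in $[0,c']$ for large $N$. Over each period, both have the mean $\bar z=\sum_iX^i>0$. Put

$$h=(\rho^c-\check\rho(c'))/4,\qquad M=\lceil cP/h\rceil.$$

Then $n>2M$ for large $N$. Define the nominal flows

$$Z_l=\Big(1-\frac lM\Big)\alpha+\frac lM\bar z,\qquad Z_{n-l}=\Big(1-\frac lM\Big)\beta+\frac lM\bar z\qquad(0\le l\le M),$$

with $Z_l=\bar z$ in between. For a constant $\zeta\in[0,h]$, define the nominal densities

$$R_l(t)=\begin{cases}\check\rho(c')+h+\zeta+M^{-1}\int_0^t(\alpha-\bar z),&l\le M,\\ \check\rho(\bar z),&M<l\le n-M,\\ \check\rho(c')+h+M^{-1}\int_0^t(\bar z-\beta),&l>n-M.\end{cases}$$

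The integral terms have absolute value at most $h$. Therefore

$$0<R_l\le\rho^c-h,\qquad Z_l\le f(R_l),\qquad\dot R_l=Z_{l-1}-Z_l.\tag{11}$$

Link $l$ is given the speed limit $u_l=Z_l/R_l$.

It remains to choose $\zeta$. Define the cumulative counts

$$Q_0(t)=Q_0(0)+\int_0^t\alpha,\qquad Q_l=Q_{l-1}-R_l,$$

so that $\dot Q_l=Z_l$. Divide the real line into consecutive closed *bands* of lengths $X^1P,\dots,X^kP$, repeated periodically. Choose $Q_0(0)$ so that $Q_0$ sweeps one $i$-band during each complete slot for $i$. Varying $\zeta$ over $[0,h]$ shifts $Q_n$ by $Mh\ge\bar zP$. We can therefore place $Q_n(0)$ at the left end of a $1$-band. Then $Q_n$ sweeps one $i$-band during each $i$-window at the head of the road.

This completes the policy. It is causal, and it measures only the total flow that passes each exit. Except on the first $M$ links after each exit, all speed limits are fixed periodic functions of time.

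## V. MAIN RESULTS

Theorem 5.4 shows that this policy enforces $x$, and Theorem 5.6 shows that the load condition is necessary for direct acyclic flows. We begin with three lemmas on the policy. The first shows that only $O(\sqrt N)$ particles diffuse into a band during the trip along a road.

**Lemma 5.1** *Suppose that no link fails on $[0,T]$, and that the total inflow to a body is at most $\alpha$ on $[0,T]$. Then $\rho_l\le R_l$ and $z_n\le\beta$ on $[0,T]$. Moreover, for every commodity $i$ and interval $I$,*

$$\int_{\{t\le T:\,Q_n(t)\in I\}}z_n^i\,dt\ \le\int_{\{t\le T:\,Q_0(t)\in I\}}y_1^i\,dt+12\rho^c\sqrt n.\tag{12}$$

*Proof:* Assume inductively that $y_l\le Z_{l-1}$. Whenever $R_l<\rho_l<\rho^c$, the outflow $\min(f(\rho_l),u_l\rho_l)$ is at least $Z_l$ by (11), so $\dot\rho_l\le\dot R_l$. Hence $\rho_l$ never exceeds $R_l$. It follows that $\bar s(\rho_l)\ge\bar s(R_l)\ge u_l$. Thus $s_l=u_l$ and $z_l\le Z_l$, which proves the first claim.

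Along the given trajectory, each commodity therefore obeys the forward equations of a particle that jumps out of link $l$ at rate $u_l(t)$. Let such a particle enter at time $T_0$ and leave link $l$ at the random time $T_l$. These times are almost surely finite because $\bar z>0$. Put

$$\xi_l=\int_{T_{l-1}}^{T_l}u_lR_l\,dt-R_l(T_l).$$

Since $Q_l=Q_{l-1}-R_l$ and $\dot Q_l=u_lR_l$,

$$Q_n(T_n)-Q_0(T_0)=\sum_{l=1}^n\xi_l+\sum_{l=1}^n\big(R_l(T_l)-R_l(T_{l-1})\big).$$

The last sum telescopes over the first $M$ links and over the last $M$ links, and its other terms vanish. Its absolute value is thus at most $4h\le\rho^c$.

Given $T_0,\dots,T_{l-1}$, both terms of $\xi_l$ have the expectation

$$\int_{T_{l-1}}^\infty u_l(t)R_l(t)\exp\Big(-\int_{T_{l-1}}^tu_l\Big)dt.$$

So the $\xi_l$ are martingale differences. Also $|\xi_l|\le\rho^c\max(1,\int_{T_{l-1}}^{T_l}u_l)$, and this integral is exponentially distributed with mean one. Hence $\mathbb E\xi_l^2\le3(\rho^c)^2$, and

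$$\mathbb E\big(Q_n(T_n)-Q_0(T_0)\big)^2\le W^2,\qquad W=3\rho^c\sqrt n.$$

By Chebyshev's inequality, a particle whose entry count lies at distance $r$ from $I$ has its exit count in $I$ with probability at most $\min(1,W^2/r^2)$. Since $y_1^i\le\dot Q_0$, the particles that enter outside $I$ contribute at most

$$2\int_0^\infty\min(1,W^2/r^2)\,dr=4W$$

to the left side of (12). The remaining particles contribute at most the integral on the right side. ∎

Call a congestion-aware trajectory of the policy *regular* on $[0,T]$ if the following hold there:

- (R1) No link fails.
- (R2) At every junction, $\mu_v\le\sum_e\phi_e$, where the sum is over its gates.
- (R3) At every exit in $\mathcal D_m$, at most $K\sqrt N$ particles drive past during any $m$-window.

**Lemma 5.2** *On a regular interval $[0,T]$, the inflow to the body of every road $b$ is at most $\alpha_b$. If $b$ has a gate, its density is at most $\rho_b^c$ at the start of every window, and at most $\hat\rho_b(q_b^i)$ throughout every $i$-window.*

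*Proof:* Suppose that a gate starts an $i$-window with density at most $\rho^c$. Write $q=q_b^i$ and $\hat\rho=\hat\rho_b(q)$. In the green phase, its speed limit is $\bar s(\hat\rho)$. Whenever $\rho>\hat\rho$, its outflow is therefore $f(\rho)=\phi_e$, while its inflow is at most $\phi_e$ by (R2) and (4). Thus $\rho\le\hat\rho$, and the outflow is at most $q$.

In the pause, the last link of every incoming road has speed limit zero, so the gate has no inflow. Since $\bar s(\rho)\ge q/\hat\rho\ge\sigma/\bar\rho$, we have $\dot\rho=-\sigma\rho/\bar\rho$. The outflow is at most $\sigma$. The final density is at most $\bar\rho\exp(-\gamma\sqrt N/\bar\rho)$, which is below $\rho^c$ for large $N$. Induction over the windows proves the claims for roads that leave junctions.

The inflow bound is immediate for roads that leave origins. If it holds for a road $a$ entering an exit, then the outflow of $a$ is at most $\beta_a$ by Lemma 5.1. By (R3) and the definition of $\alpha_b$, the bound then holds for the next road $b$. Every chain of exits starts at a junction or an origin, so all roads are covered. ∎

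**Lemma 5.3** *There is a constant $C_0>0$, independent of $K$, $N$, and $T$, with the following property. On a regular interval $[0,T]$, for all $i\ne j$, at most $C_0\sqrt N$ particles of commodity $i$ leave any road during any $j$-window of its head.*

*Proof:* Fix $i$. For $j\ne i$, let $S_a^j$ be the largest such amount for road $a$, counting only times up to $T$. Lemma 5.1 applies to every body by Lemma 5.2. Below, $C_1$ and $C_2$ depend only on the network.

If $a\notin\mathcal H_j$, then $S_a^j\le X_a^jP\le\sqrt N$. If $a$ leaves an origin, then $S_a^j=0$, since either $a$ carries none of commodity $i$ or $X_a^j=0$.

Let $b\in\mathcal H_j$ be any other road, with tail $v$. Apply (12) to the $j$-band that $Q_n$ sweeps in a given window. The inflow on the right side of (12) arrives during a single slot for $j$. If $v$ is a junction, this inflow either was in the gate at the start of the slot or reached $v$ during the slot. Hence

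$$S_b^j\le\sum_{a\in\mathcal A_v^-}S_a^j+C_1\sqrt N.$$

If $v$ is an exit with incoming road $a$, the same bound holds with the additional term $S_a^{j-1}$ when $v\in\mathcal D_{j-1}$. This term is absent if $j-1=i$, because commodity $i$ then leaves the network at $v$.

Since $\mathcal H_j$ is acyclic, induction along it gives

$$\max_aS_a^{i+1}\le C_2\sqrt N,\qquad\max_aS_a^j\le C_2\Big(\sqrt N+\max_aS_a^{j-1}\Big)\quad(j\ne i,\,i+1).$$

Iterating over $j=i+2,\dots,i+k-1$ proves the claim. ∎

**Theorem 5.4** *Consider a road network satisfying Assumption 1. Let $x\in\mathcal X(\lambda)$ be acyclic, with $L_v(x)<1$ at every node. For all sufficiently large $N$, there is a causal speed limit policy under which every congestion-aware trajectory from the empty state has the following properties.*

1. *No link fails, and the trajectory is transferring.*
2. *Every mean flow equals $x+O(N^{-1/4})$.*
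3. *The number of particles in the network never exceeds $NJ(x)+O(N^{3/4})$.*

*Proof:* Use the policy of Section IV-B with $K=kC_0$. We first show that the trajectory is regular forever. Otherwise, let $T<\infty$ be the supremum of the times up to which it is regular. By continuity, the bounds of Lemmas 5.1–5.3 on densities and cumulative amounts hold at $T$. If $T=0$, they hold because the network is empty. We check that each condition persists beyond $T$.

All densities at $T$ are below their jam values, so (R1) persists.

For (R2), suppose first that $T$ belongs to a pause of $v$. Then $\mu_v=0$ until the pause ends. Suppose next that $T$ belongs to the green phase of an $i$-window. Let $e(a)$ be the last link of road $a$. At time $T$, the density bounds and (10) give

$$\sum_{a\in\mathcal A_v^-}u_{e(a)}\rho_{e(a)}\le\sum_{a\in\mathcal A_v^-}\beta_a\le\sum_{b\in\mathcal A_v^+}q_b^i-\sigma\le\sum_e\phi_e-\sigma.$$

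The two outer expressions are continuous within the phase, and the left one bounds $\mu_v$. So (R2) persists.

Finally, only commodities $i\ne m$ drive past an exit in $\mathcal D_m$. By Lemma 5.3, their amount in an $m$-window up to time $T$ is at most $(k-1)C_0\sqrt N<K\sqrt N$. So (R3) persists. This contradicts the choice of $T$.

Thus no link fails, and all inflow is admitted. Since storage is finite, the trajectory is transferring.

Let $\bar x$ be a mean flow. In each period, at most $X_a^iP+(k-1)C_0\sqrt N$ particles of commodity $i$ leave road $a$. Hence $\bar x_a^i\le x_a^i+O(\sigma)$. The reverse bound is trivial outside the support of $x^i$ and on roads that leave origins. For any other road $b$ in the support, with tail $v$, conservation gives

$$x_b^i-\bar x_b^i=\sum_{a\in\mathcal A_v^-}(x_a^i-\bar x_a^i)+\sum_{b'\in\mathcal A_v^+\setminus\{b\}}(\bar x_{b'}^i-x_{b'}^i).$$

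Induction along the acyclic support yields $x_b^i-\bar x_b^i\le O(\sigma)$, which proves the second claim.

On each road $a$, the gate and the $2M$ end links of the body hold $O(P)$ particles. Every other link holds at most $\check\rho_a(\sum_iX_a^i)$. This is $\check\rho_a(x_a)+O(\sigma)$, because the increasing convex function $\check\rho_a$ is Lipschitz on $[0,c']$. Summing over the links proves the third claim. ∎

We now turn to necessity. The next lemma shows that, under proportional routing, a junction cannot serve substantial amounts of two commodities in quick succession without mixing them.

**Lemma 5.5** *Fix a junction $v$ and a duration $\tau>0$, and let $B=\sum_{b\in\mathcal A_v^+}(\bar\rho_b+1)$. There is a constant $\kappa>0$, independent of $N$ and of the speed limits, with the following property under (5). If two commodities $i\ne j$ each bring more than $B+1$ particles to $v$ during $[t_0,t_0+\tau]$, then some gate $e$ of $v$ satisfies*

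$$\int_{t_0}^{t_0+\tau}\min(z_e^i,z_e^j)\,dt\ge\kappa.$$

*Proof:* Let $\Lambda$ bound all speeds and the Lipschitz constants of all flow functions. Let $t_1$ be the first time at which one of the two commodities, say $i$, has brought one unit. Then $j$ brings more than $B$ after $t_1$. So some gate $e$, on a road $b$, receives more than $\bar\rho_b+1$ of commodity $j$ during $[t_1,t_0+\tau]$. It discharges at least one unit of $j$ in that time.

The free space $g=\bar\rho_b-\rho_e$ satisfies $\dot g\le z_e\le\Lambda g$. For every $t\in[t_0,t_1]$, it follows that

$$1\le\int_{t_1}^{t_0+\tau}z_e\le\Lambda\tau\exp(\Lambda\tau)\,g(t).$$

Thus $\phi_e\ge\kappa_1$ on $[t_0,t_1]$, where $\kappa_1>0$ depends only on $\tau$ and the flow functions. By (5), the gate receives at least $\kappa_1/\sum_{b'\in\mathcal A_v^+}c_{b'}$ of commodity $i$ by time $t_1$. Since $s_e\le\Lambda$,

$$\rho_e^i\ge\kappa_2:=\exp(-\Lambda\tau)\,\kappa_1\Big/\sum_{b'\in\mathcal A_v^+}c_{b'}\qquad\text{on }[t_1,t_0+\tau].$$

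On this interval, $\min(z_e^i,z_e^j)\ge(\kappa_2/\bar\rho_b)z_e^j$. Integration proves the claim. ∎

**Theorem 5.6** *Consider a road network satisfying Assumption 1. Let $x\in\mathcal X(\lambda)$ be acyclic and direct, with $L_v(x)>1$ at some node. Then there is $\varepsilon>0$ such that, for every $N$ and all speed limits, no trajectory under proportional routing has a mean flow within $\varepsilon$ of $x$.*

*Proof:* The load of an origin or an exit is at most one by the capacity constraints. So $v$ is a junction. Suppose that a sequence of trajectories has mean flows converging to $x$. We first show that their mixing vanishes.

Fix $i\ne j$. By (2),

$$\frac d{dt}\min(\rho_e^i,\rho_e^j)\ge\min(y_e^i,y_e^j)-\min(z_e^i,z_e^j).\tag{13}$$

For each trajectory, call the long-term average of $\min(z_e^i,z_e^j)$ the *overlap* of $e$. We take these averages along a subsequence of the times that define the mean flow. By (13), the overlap is nondecreasing along a road. Let $\omega_a$ be its value at the last link of $a$.

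At any junction $w$, (5) gives $\sum_e\min(y_e^i,y_e^j)=\min(\mu_w^i,\mu_w^j)$. Together with (13) and the superadditivity of the minimum, this implies

$$\sum_{b\in\mathcal A_w^+}\omega_b\ge\sum_{a\in\mathcal A_w^-}\omega_a.\tag{14}$$

Let $\omega$ be any limit point of these vectors along the sequence of trajectories. It satisfies (14) and $\omega_a\le\min(x_a^i,x_a^j)$. Since $x$ is direct, $\omega$ vanishes on every road that enters an exit. By (14), every road in the support of $\omega$ is then followed by another such road. As $x^i$ is acyclic, $\omega=\mathbf 0$. Hence the overlaps of all gates tend to zero.

Now fix $\tau$ and divide time into intervals of length $\tau$. Call an interval *bad* if two commodities each bring more than $B+1$ particles to $v$ in it. By Lemma 5.5, the long-term fraction $p$ of bad intervals is at most $\tau/\kappa$ times the sum of the overlaps of the gates of $v$ over all pairs. Thus $p\to0$ along the sequence.

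Assign every other interval to a commodity that brings the most particles to $v$ in it. Let $p_i$ be the fraction assigned to $i$, again passing to subsequences of times, so that $\sum_ip_i\le1$. In such an interval, each other commodity has an outflow of at most $2B$ from every gate of $v$ and from every road entering $v$. Therefore the mean flow $\bar x$ satisfies

$$\bar x_a^i\le(p_i+p)c_a+2B/\tau\qquad\forall a\in\mathcal A_v.$$

Passing to the limit gives $L_v(x)\le1+2kB/(\tau\min_ac_a)$. Letting $\tau\to\infty$ contradicts $L_v(x)>1$. ∎

### A. Optimal Delay and Guaranteed Throughput

Bounds on the loads become linear constraints once a variable is introduced for each maximum in (1). Finding a suitable target flow is therefore a linear program, and minimizing $J$ subject to these bounds is a convex program. In the following cases, the load condition costs nothing.

**Corollary 5.7** *Let $\lambda$ be strictly feasible, and suppose that one of the following holds.*

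1. *All roads have the same capacity, and every junction has only one incoming road or only one outgoing road.*
2. *All origins have the same destination.*
3. $|\lambda|<\min_ac_a$.

*Then, for every $\varepsilon>0$ and all sufficiently large $N$, some speed limit policy makes every congestion-aware trajectory transferring, with average delay at most $(1+\varepsilon)NJ^*/|\lambda|$.*

By (3), this is within a factor $1+\varepsilon$ of the best delay attainable with full control over the routes.

*Proof:* In each case, every acyclic flow with $x_a<c_a$ for all $a$ has loads below one. In the first case, some road $b\in\mathcal A_v$ carries all the flow through $v$, so $L_v(x)=x_b/c_b$. In the second, $L_v(x)=\max_{a\in\mathcal A_v}x_a/c_a$. In the third, $x_a^i$ is at most the total inflow of commodity $i$, so $L_v(x)\le|\lambda|/\min_ac_a$.

Take a convex combination of a minimizer of $J$ and a strictly feasible flow, with a small weight on the latter, and cancel its cycles. The resulting flow $x$ has loads below one and satisfies $J(x)\le(1+\varepsilon/2)J^*$. Apply Theorem 5.4. ∎

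In general, the guaranteed fraction of the throughput depends only on the node degrees, and not on the size of the network or the number of destinations.

**Corollary 5.8** *Let $\Delta\ge3$ and $0<\nu<1/(\Delta-1)$. If a road network has degrees at most $\Delta$ and $\lambda$ is feasible, then, for all sufficiently large $N$, speed limits transfer $\nu\lambda$ against all congestion-aware drivers. This statement is false for every $\nu>1/(\Delta-1)$.*

*Proof:* Let $x\in\mathcal X(\lambda)$ be acyclic, and let $a^*$ be a road of largest capacity at a junction $v$. Conservation gives $x_{a^*}^i\le\sum_{a\in\mathcal A_v\setminus\{a^*\}}x_a^i$. Hence

$$L_v(x)\le\sum_i\sum_{a\in\mathcal A_v\setminus\{a^*\}}\frac{x_a^i}{c_a}\le\Delta-1.$$

The other nodes have loads at most one, so Theorem 5.4 applies to $\nu x$. The last claim follows from Proposition 4.1 with $k=\Delta-1$ and a sufficiently small $\delta$. ∎

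## VI. CONCLUSIONS

We have shown that, on long roads, speed limits can take the place of route control even when the traffic has many destinations and the drivers are only known to be congestion aware. Among direct acyclic flows, the load (1) separates those that can be enforced from those that cannot, apart from the boundary case of maximum load one. This gives asymptotically optimal delay for strictly feasible inflows in equal-capacity networks of merges and diverges, and the tight throughput fraction $1/(\Delta-1)$ in general. Static speed limits have no comparable guarantee.

These results describe what the actuators can achieve in principle. The policy stops traffic periodically, and our bound on the required $N$ can be exponential in the size of the network. The delay guarantee concerns the average, so a small share of the particles may take long detours. The impossibility results concern worst-case drivers, and better-informed drivers may allow more. Open problems include the optimal dependence on $N$, speed limits that are bounded away from zero, and origins whose inflows are already mixed.
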